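# Hierarchical Lightest Derivation with Small Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lightest derivation problems that come with a hierarchy of abstractions. For additive rules, the HA\*LD algorithm of Felzenszwalb and McAllester makes at most $2K$ expansions, where $K$ counts the statements that cannot be ruled out using the level above them. We give a deterministic algorithm that makes at most $\min\{\frac32K,\frac92d\kappa\}$ expansions. Here $\kappa\le K$ is the size of a smallest certificate of optimality, which may mix levels, and $d$ bounds the size of a lightest relaxed derivation. The second term can be exponentially smaller than $K$.

The algorithm allows cyclic rules with arbitrary non-decreasing and superior weight functions. It assumes that rules have a bounded number of antecedents, and that the statements under an abstract statement can be listed and counted. Its running time is linear in the number of statements and rules it reads, up to a factor polynomial in $d$, the number of levels and the logarithm of the number of statements. The expansion bound is one point on a trade-off. Among deterministic algorithms that read rules by forward expansion, this trade-off is optimal up to a factor $1+\varepsilon$ and the replacement of $d$ by $d-4$.

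## 1. Introduction

In a lightest derivation problem, weighted rules derive statements from other statements, and the task is to derive a goal at the least possible weight. Shortest paths, parsing and many grouping problems in vision have this form. Knuth (1977) extended Dijkstra's algorithm to all such problems whose weight functions are non-decreasing and superior.

Large problems often come with a sequence of coarser versions. Felzenszwalb and McAllester (2007) introduced HA\*LD to search all of them at once. It ranks a statement $C$ by a priority $p(C)$, the weight of a lightest derivation of $C$ plus the weight of a lightest context for the abstraction of $C$. Let $w^*$ be the optimal weight and let $K$ be the number of statements, at all levels, with $p(C)\le w^*$. Their main result (Theorem 5 and its consequence) is that, for additive rules, HA\*LD finds a lightest derivation within $2K$ expansions.

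This result has two limitations. First, information travels only from coarse levels to fine ones. A few concrete expansions may show that a large abstract region is useless, but HA\*LD will still search the region and let it guide the levels below. Pauls and Klein (2010) obtained tighter heuristics by mixing adjacent levels, and demonstrated the gain experimentally. Second, HA\*LD needs additive rules in order to summarize a context by a number. Riley and Gildea (2021) showed that a general efficient algorithm for outside (context) values under superior functions would contradict the Strong Exponential Time Hypothesis.

We address both limitations with an algorithm that we call *batched lightest derivation* (BLD). It never computes context weights. Any set of expanded statements defines a relaxed problem, in which each unread rule is replaced by its finest known abstraction. The set is a *certificate* if every relaxed derivation of weight at most $w^*$ uses only expanded concrete statements. Let $\kappa$ be the size of a smallest certificate, and let $d$ be such that every relaxed problem has a lightest derivation with at most $d$ rules. For any $0<\theta<1$ and $0<\varepsilon\le1$, BLD makes at most

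$$(1+\varepsilon)\,\min\left\{\frac{K}{\theta},\ \frac{d\kappa}{1-\theta}\right\}$$

expansions, without knowing $K$, $\kappa$, $d$ or $w^*$. This holds for all non-decreasing and superior weight functions, in the access model of Section 2. We prove a nearly matching deterministic lower bound for every $\theta$.

The first term can be made smaller than $2K$, but this gain is modest, since half of the $2K$ pays for contexts, which read no new rules. The substantial gains are the second term and the wider class of rules. We give shortest path problems on which HA\*LD makes at least $2^n$ expansions, while BLD makes $O(n^2)$ expansions and runs in time polynomial in $n$.

### 1.1 The Replanning Problem

A natural way to look for a small certificate is to solve the relaxed problem, expand statements along its solution, and repeat. Coarse-to-fine dynamic programming (Raphael, 2001) and lazy shortest path search (Dellin & Srinivasa, 2016) work this way. A factor of $d$ in the number of expansions then comes from the witness set argument of Bruce, Hoffmann, Krizanc and Raman (2005). However, solving the relaxed problem again after every refinement can take time quadratic in the size of the explored problem. This was Felzenszwalb and McAllester's objection to coarse-to-fine methods.

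Our main technical contribution is a way to keep the expansion bound while replanning only rarely. The number of rounds of BLD is polynomial in $d$, the number of levels and the *logarithm* of the problem size. Each round must therefore extract many derivations, roughly in order of weight. Rounding weights by value does not suffice, because derivations may lie arbitrarily close to $w^*$ on both sides. We round according to how many derivations lie below each weight. This device comes from approximate counting for knapsack problems (Gopalan, Klivans, & Meka, 2010; Štefankovič, Vempala, & Vigoda, 2012) and for short paths (Mihalák, Šrámek, & Widmayer, 2013). We show that a round either does only useful work, or removes a constant fraction of a weighted count of the derivations still to be examined. This potential argument is in the spirit of Clarkson (1995).

### 1.2 Overview

Section 2 defines hierarchies and their relaxations, and Section 3 introduces certificates. Section 4 develops the rounding method. Section 5 defines BLD, proves the main theorem and gives an example. Section 6 proves lower bounds. Section 7 discusses related methods and Section 8 concludes.

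## 2. Abstraction Hierarchies

A hierarchy with $m$ levels has finite sets of statements $\Sigma_0,\ldots,\Sigma_{m-1}$, a top set $\Sigma_m=\{\bot\}$, and a map $\mathit{abs}$ from each $\Sigma_k$ onto $\Sigma_{k+1}$. Statements in $\Sigma_0$ are *concrete*, and one of them is $\mathit{goal}$. The *abstractions* of $C$ are $C,\mathit{abs}(C),\mathit{abs}^2(C),\ldots$, and $C$ lies *under* each of them. The *refinements* of $C$ are the members of $\mathit{abs}^{-1}(C)$. We write

$$N=|\Sigma_0|,\qquad \lambda=m+2+\lceil\log_2N\rceil .$$

Fix a constant $a\ge1$. A *production* is a tuple $t=(A_1,\ldots,A_n;C)$ of statements at one level, with $0\le n\le a$. The $A_i$ are its antecedents and $C$ is its conclusion. Some productions are *rules*. A rule has a non-negative weight function $g_t(w_1,\ldots,w_n)$ that is non-decreasing in each argument and *superior*, meaning $g_t\ge w_i$ for all $i$. Parallel rules are merged by taking the pointwise minimum. For other productions we set $g_t=\infty$. Applying $\mathit{abs}$ to each entry of $t$, we require

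$$g_{\mathit{abs}(t)}\le g_t .$$

A hierarchy is *additive* if each rule has the form $v+w_1+\cdots+w_n$ with $v\ge0$. At level $m$ every production is a rule. Its function is the sum of the arguments for additive hierarchies and their maximum otherwise, with value zero when $n=0$.

A *tree* is a finite ordered rooted tree, labeled by statements of one level, with at most $a$ children per node. Each node and its children spell a production, and the weight $w(T)$ is evaluated from the leaves up. A *derivation* is a tree whose productions are all rules. Other trees have infinite weight. Unless we say otherwise, a tree is concrete and has root $\mathit{goal}$.

Let $\ell(C)$ be the least weight of a derivation of $C$, and assume $w^*=\ell(\mathit{goal})$ is finite. Such minima exist, because cutting out the part of a tree between two equal labels on a branch does not increase its weight.

For $C\in\Sigma_k$ with $k<m$, consider trees at level $k+1$ that have root $\mathit{abs}^{k+1}(\mathit{goal})$ and a distinguished leaf labeled $\mathit{abs}(C)$, to which we assign the weight $\ell(C)$. Let $p(C)$ be the infimum of their weights, and let

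$$K=|\{C: p(C)\le w^*\}|.$$

For additive hierarchies these are the priority and the count used for HA\*LD.

### 2.1 Expansions

An algorithm reads the rules by *expanding* statements. A production is *exposed* once all of its antecedents have been expanded, and the algorithm is given the exposed rules. We regard $\bot$ as expanded from the start and never count it. In particular, rules without antecedents are exposed from the start, as in Knuth's algorithm.

Evaluating a weight function or comparing two weights costs one operation. So does computing $\mathit{abs}(C)$, the number of refinements of $C$, its $j$-th refinement, or the number of concrete statements under $C$. HA\*LD does not use the last three operations. They have simple formulas for abstractions such as nested intervals and image pyramids.

### 2.2 Relaxed Weights

A set $X$ of statements is *closed* if it contains $\bot$ and all abstractions of its members. Its size $|X|$ does not count $\bot$. Suppose the expanded statements form a closed set $X$. Define

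$$g^X_t=\begin{cases}g_t&\text{if $t$ is exposed,}\\ g^X_{\mathit{abs}(t)}&\text{otherwise,}\end{cases}$$

and let $w_X(T)$ be the weight of $T$ under these functions.

The *height* $h_X(C)$ of a concrete statement is the least $k$ with $\mathit{abs}^k(C)\in X$. For a concrete production $t=(A_1,\ldots,A_n;C)$ we have

$$g^X_t=g_{\mathit{abs}^k(t)},\qquad k=\max_i h_X(A_i), \tag{1}$$

with $k=0$ if $n=0$. It follows that for closed sets $X$ and $X'$,

$$h_{X'}\le h_X\text{ on the labels of }T\quad\Longrightarrow\quad w_X(T)\le w_{X'}(T)\le w(T). \tag{2}$$

A tree is *settled* if all of its labels are in $X$, and *open* otherwise. A settled tree has $w_X(T)=w(T)$.

Let $d$ be the least integer such that, for every closed $X$, some tree with at most $d$ nodes minimizes $w_X$.

**Lemma 1.** *If every derivation at level $m-1$ of weight at most $w^*$ has at most $n$ nodes, then $d\le n+1$.*

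*Proof.* Let $T$ minimize $w_X$, so that $w_X(T)\le w^*$. Suppose no node other than the root has height $m$. Then by (1) the image of $T$ at level $m-1$ has weight at most $w^*$, so $T$ has at most $n$ nodes.

Otherwise take a non-root node of height $m$ with no proper descendant of height $m$. By superiority its subtree has relaxed weight at most $w_X(T)$, and by the previous argument the subtree has at most $n$ nodes. Attach this subtree as the only child of a root labeled $\mathit{goal}$. By (1) the root applies the identity function, so the new tree also minimizes $w_X$. ∎

For example, $d\le2n$ when we parse $n$ words with a hierarchy of grammars in Chomsky normal form. For shortest paths, $d\le w^*+2$ if the edges at level $m-1$ have weight at least one.

## 3. Certificates

**Definition 1 (Certificate).** A *witness* for a closed set $X$ is an open tree with $w_X(T)\le w^*$. A *certificate* is a closed set with no witness. We write $\kappa$ for the least size of a certificate.

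A concrete statement $C$ of height $h>0$ has a *key*, namely $\mathit{abs}^{h-1}(C)$. This is its coarsest unexpanded abstraction, so adding keys to $X$ leaves it closed. The keys of a tree are the keys of its labels. In an open tree, take the first node in post-order whose height is largest. Its key is the *leading key* of the tree.

The next lemma gives two ways to account for the work spent on a witness.

**Lemma 2.** *Let $T$ be a witness for $X$.*

*(a) Every certificate contains a key of $T$.*

*(b) The leading key $C$ of $T$ satisfies $p(C)\le w^*$.*

*Proof.* For (a), let $X^*$ be a closed set containing no key of $T$. Since it is closed, it contains nothing under a key of $T$. Hence $h_{X^*}\ge h_X$ on the labels of $T$. So $T$ is open for $X^*$, and (2) gives $w_{X^*}(T)\le w_X(T)\le w^*$. Thus $X^*$ is not a certificate.

For (b), let $z$ be the node that defines $C$ and let $h$ be its height. All proper descendants of $z$ have height at most $h-1$. By (1), the relaxed weight of the subtree at $z$ is at least the weight of its image at level $h-1$, which is at least $\ell(C)$. All nodes of $T$ have height at most $h$, so every other production $t$ in $T$ has $g^X_t\ge g_{\mathit{abs}^h(t)}$.

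Now replace the subtree at $z$ by a leaf of weight $\ell(C)$ and map the tree to level $h$. The functions are non-decreasing, so the result has weight at most $w_X(T)$. It is one of the trees in the definition of $p(C)$. ∎

Starting from $\{\bot\}$ and repeatedly adding the leading key of a witness, we reach a certificate whose members all have $p(C)\le w^*$. Therefore $\kappa\le K$.

## 4. Rounding by Mass

In this section we build a structure from which many light trees can be extracted. The first step adapts the counting technique cited in Section 1.1 to rules with several antecedents and general weight functions. The notation $\tilde O$ hides logarithmic factors from sorting and dictionaries.

Suppose each rule of a problem carries a positive integer *multiplicity*. The *mass* of a derivation is the product of the multiplicities of the rules at its nodes. The mass of a set of derivations is the sum of their masses.

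**Lemma 3 (Rounding).** *Let $G$ be an acyclic problem with $M$ rules, each with at most $a$ antecedents and a non-decreasing weight function. Suppose each derivation has at most $r$ nodes, and the derivations of each statement have total mass at most $2^q$, with $q\ge1$.*

*In $\tilde O(M(rq)^a)$ operations we can build an acyclic problem $\hat G$ whose statements are pairs $(v,y)$, with $v$ a statement of $G$ and $y$ a real number. Its rules are copies of rules of $G$, and erasing the numbers $y$ gives a bijection between derivations in $\hat G$ and in $G$. Write $\hat w(T)$ for the number at the root of the derivation corresponding to $T$. Then:*

*(a) $\hat w(T)\ge w(T)$.*

*(b) For every $v$ and $x$, the derivations of $v$ with $\hat w\le x$ have at least half the mass of those with $w\le x$.*

*Proof.* Let $\delta=1/(2r)$. We process the statements in an acyclic order, skipping those that are not derivable. For each $v$ we compute a set $Y(v)$ and, for each $y\in Y(v)$, the mass of the derivations of $(v,y)$.

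A rule with antecedents $v_1,\ldots,v_n$, conclusion $v$ and function $g$, together with a choice of $y_i\in Y(v_i)$, gives a *candidate*. Its value is $g(y_1,\ldots,y_n)$. Its mass is the multiplicity of the rule times the masses of the pairs $(v_i,y_i)$. Let $F(x)$ be the total mass of the candidates of value at most $x$.

Let $b_1$ be the smallest candidate value. Let $b_{j+1}$ be the smallest candidate value with $F(b_{j+1})>(1+\delta)F(b_j)$, for as long as one exists. The set $Y(v)$ consists of the $b_j$ and the largest candidate value. Since $F(b_1)\ge1$ and $F\le2^q$, it has $O(rq)$ members. For each candidate, round its value up to the nearest $y\in Y(v)$ and create a rule deriving $(v,y)$ from the $(v_i,y_i)$. This gives the bijection and the operation count. Part (a) follows by induction, because the functions are non-decreasing.

For (b), let $F_v(x)$ and $\hat F_v(x)$ be the masses of the derivations of $v$ with $w\le x$ and with $\hat w\le x$. If $b_j$ is the last breakpoint not exceeding $x$, then

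$$\hat F_v(x)\ge F(b_j)\ge F(x)/(1+\delta). \tag{3}$$

If there is no such breakpoint, both $\hat F_v(x)$ and $F(x)$ are zero.

Let $r(v)$ be the largest number of nodes in a derivation of $v$. We claim that $\hat F_v\ge(1+\delta)^{-r(v)}F_v$, and argue by induction. Fix a rule for $v$ with derivable antecedents. Consider the mass of the tuples of subderivations with $g(w(T_1),\ldots,w(T_n))\le x$, and replace $w(T_i)$ by $\hat w(T_i)$ one index at a time. With the other subderivations fixed, the condition on the $i$-th argument is downward closed. On the finitely many values that occur, it is therefore a threshold condition. By induction, the $i$-th replacement keeps at least a fraction $(1+\delta)^{-r(v_i)}$ of the mass.

Since $\sum_i r(v_i)\le r(v)-1$, summing over rules gives $F\ge(1+\delta)^{1-r(v)}F_v$. Now (3) proves the claim. Finally, $(1+\delta)^r\le\sqrt e<2$. ∎

### 4.1 Implementation

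We cannot apply Lemma 3 directly to a relaxed problem, because it involves all $N$ concrete statements. Instead we group the statements that the exposed rules do not distinguish.

Given a closed set $X$, define the mass of a concrete tree or forest by

$$\mu_X(T)=\prod_{z\in T}2^{h_X(\text{label of }z)}.$$

Enlarging $X$ never increases this mass, and adding a key of $T$ to $X$ at least halves it. There are at most $4^D$ ordered forests with at most $D$ nodes. So the total mass of all labeled ones is at most

$$4^DN^D2^{mD}\le2^{D\lambda}. \tag{4}$$

Let $\mathcal T(X,D)$ be the set of open trees with at most $D$ nodes and finite $w_X$.

**Lemma 4 (Selection).** *Let $X$ be closed, with $E$ exposed rules. The following can be done in $\tilde O\big(m(E+|X|+m)(D^3\lambda)^a\big)$ operations.*

*(a) Minimize $w_X$ over all trees, over settled trees, and over trees with at most $D$ nodes.*

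*(b) Construct, implicitly, a function $\hat w\ge w_X$ on $\mathcal T(X,D)$. For every $x$, the trees in $\mathcal T(X,D)$ with $\hat w\le x$ have at least half the mass of those with $w_X\le x$.*

*(c) Answer a sequence of requests, at an additional cost of $\tilde O(D)$ each. A request returns the keys and the leading key of a tree that minimizes $\hat w$ among the trees in $\mathcal T(X,D)$ with no marked key, or reports that there is none. Any of the returned keys may then be marked.*

*Proof.* Let $Z$ consist of $X$, the conclusions of exposed rules, and the abstractions of $\mathit{goal}$. The abstraction of an exposed rule is an exposed rule, so $Z$ is closed. Also $|Z|\le|X|+E+m$.

The *cell* of $u\in Z$ is the set of concrete statements whose finest abstraction in $Z$ is $u$. Its size is the number of concrete statements under $u$, minus the numbers under the refinements of $u$ that are in $Z$. We ignore empty cells. Since $X\subseteq Z$, the members of a cell have a common height. The cell of $\mathit{goal}$ is a singleton.

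We define a problem $G$ with three kinds of statements. There is a statement $[u]$ for each cell, a statement $\mathit{down}(u)$ for each $u\in Z$, and a statement $\mathit{up}(v,e)$ for each $v\in X$ and $e\in\{0,1\}$. The rules are as follows.

1. For each cell $u$ and each abstraction $v\in X$ of $u$, there is a rule $[u]\to\mathit{up}(v,e)$. Here $e=1$ exactly when $v$ is the finest abstraction of $u$ in $X$.
2. For each exposed rule $t=(v_1,\ldots,v_n;u)$ with $n\ge1$, and all bits $e_i$ that are not all zero, there is a rule $\mathit{up}(v_1,e_1),\ldots,\mathit{up}(v_n,e_n)\to\mathit{down}(u)$ with function $g_t$. Each concrete rule with no antecedents and conclusion $u$ gives a rule $\to\mathit{down}(u)$ of the same weight.
3. For each cell $u$ and each abstraction $v$ of $u$, there is a rule $\mathit{down}(v)\to[u]$. Its multiplicity is the size of the cell times $2^h$, where $h$ is the height of the cell.

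Rules of types 1 and 3 use the identity function. Rules of types 1 and 2 have multiplicity one. There are $O(E+m|Z|)$ rules in all.

The *pattern* of a tree is obtained by replacing each label by its cell. Consider a node with production $t$, and let $k$ be as in (1). The antecedents of $\mathit{abs}^k(t)$ are in $X$, so they are determined by the cells of the children. The bits in type 2 force the use of exactly this level $k$. If $\mathit{abs}^k(t)$ is a rule, then its conclusion is in $Z$, and so it is an abstraction of every member of the node's cell.

It follows that the derivations of $[\mathit{goal}]$ correspond bijectively to the patterns of trees with finite $w_X$. The weight of a derivation is the common value of $w_X$ on the trees with that pattern, and its mass is their total mass. In the same way, the derivations of any other fixed statement of $G$ describe disjoint sets of labeled forests, with the correct masses.

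Now annotate each statement with the number of type 3 rules used to derive it, up to $D$. Annotate it also with a bit recording whether any of their cells has positive height. This gives a problem $G_D$ with $O(D^a)$ copies of each rule. It is acyclic: order the statements by the counter, and for equal counters put $[\cdot]$ before $\mathit{up}$ before $\mathit{down}$. Its derivations have at most $3D+1\le4D$ nodes. By (4), each of its statements has mass at most $2^{D\lambda}$.

For (a) we use the algorithm of Knuth (1977), which finds lightest derivations for $M$ non-decreasing and superior rules of bounded arity in $O(M\log M)$ operations. We run it on $G$, and on $G$ restricted to cells of height zero. The third minimum is found by dynamic programming on $G_D$.

For (b), apply Lemma 3 to $G_D$ with $r=4D$ and $q=D\lambda$. Give each tree the rounded weight of its pattern. Then sum Lemma 3(b) over the annotated copies of $[\mathit{goal}]$ whose bit is set.

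For (c), call a cell of positive height *dead* when the keys of all its members are marked. A pattern contains a tree with no marked key exactly when it has no dead cell. There are two kinds of cells to track.

- If $u\notin X$, all members of its cell have the same key, which is in $Z$. We keep with each such key a list of its cells.
- If $u\in X$ is not concrete, the keys of the members of its cell are the refinements of $u$ outside $Z$. They belong to no other cell. We keep a pointer to the first unmarked one, and always return that key. The pointers skip at most $|Z|$ refinements in total.

When a cell dies, we delete all copies of its type 3 rules from the rounded problem. When a statement loses its last rule, we delete the rules that have it as an antecedent. Each rule is deleted at most once. By acyclicity, the surviving statements are exactly the derivable ones.

To answer a request, take the surviving copy of $[\mathit{goal}]$ that has its bit set and the smallest rounded weight, using a pointer into a sorted list. Following surviving rules downward gives a pattern in $O(D)$ steps, and the cells supply the heights and keys. ∎

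## 5. Batched Lightest Derivation

The algorithm works in rounds. It keeps a closed set $X$, a size bound $D$ and three counters. The counter $S$ is the number of expansions, $S'$ is the number of expansions since $D$ last changed, and $P$ is the number of trees selected. Within a round, the terms height, key and witness refer to the set $X$ at the start of that round.

**Definition 2 (Batched lightest derivation).** Fix $0<\theta<1$ and $0<\varepsilon\le1$, and let $\eta=\varepsilon\theta(1-\theta)/2$. Start with $X=\{\bot\}$, $D=1$ and all counters zero. BLD repeats the following round.

1. If a settled tree minimizes $w_X$ over all trees, return it.
2. Increase $D$ by one for as long as no minimizer of $w_X$ has at most $D$ nodes.
3. Construct $\hat w$ by Lemma 4, and set $L=1+\lfloor \eta S'/(3D^2\lambda)\rfloor$.
4. Do the following $L$ times, stopping early if no tree is available.
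   - Select a tree that minimizes $\hat w$ among the trees in $\mathcal T(X,D)$ with no key expanded in this round. Increase $P$ by one.
   - Let $j$ be its number of distinct keys. If $\theta(S+j)\le P$, expand all of them. Otherwise expand only the leading key.
5. Add the expanded statements to $X$.

By the definition of $d$ we always have $D\le d$. A *phase* is a maximal sequence of rounds that execute step 4 with the same $D$.

BLD does not know $w^*$, so it may select trees that are not witnesses. Call an expansion *wasted* if it is made for such a tree. Call a round *clearing* if it selects such a tree or stops early in step 4.

**Lemma 5 (Waste).** *A phase with size bound $D$ has at most $3D\lambda$ clearing rounds. At most a fraction $\eta$ of all expansions are wasted.*

*Proof.* Let $\Phi(X)$ be the total mass of the witnesses for $X$ with at most $D$ nodes. By (4), $\Phi\le2^{D\lambda}$. When $X$ grows, no mass increases, and by (2) no new witness appears. So $\Phi$ does not increase during the phase.

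Whenever step 4 is reached, some minimizer of $w_X$ is open and has at most $D$ nodes. It is a witness, so $\Phi(X)\ge2$. Let $\mathcal A$ be the set of trees in $\mathcal T(X,D)$ with $\hat w\le w^*$. By Lemma 4(b), its members are witnesses and have total mass at least $\Phi(X)/2$. In particular, the first tree selected in a round is a witness.

Consider a clearing round. If it selects a tree that is not a witness, that tree has $\hat w\ge w_X>w^*$. By the selection rule, every tree in $\mathcal A$ already has an expanded key at that moment. The same is true if the round stops early. So step 5 at least halves the mass of each tree in $\mathcal A$, and $\Phi$ falls to at most $3/4$ of its value. If the phase has $c\ge1$ clearing rounds, then $2\le(3/4)^{c-1}2^{D\lambda}$. Since $(4/3)^3>2$, this gives $c\le3D\lambda$.

Only clearing rounds waste expansions, and each wastes at most $(L-1)D\le\eta S'/(3D\lambda)$. The waste in a phase is therefore at most $\eta$ times the number of expansions in that phase. Summing over phases completes the proof. ∎

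**Theorem 6.** *Consider a hierarchy with non-decreasing and superior rules of at most $a$ antecedents and a derivable goal, accessed as in Section 2.1.*

1. *BLD returns a lightest derivation of the goal.*
2. *Its number of expansions satisfies*
$$S\le(1+\varepsilon)\min\left\{\frac K\theta,\ \frac{d\kappa}{1-\theta}\right\}.$$
3. *It runs for $O(d^3\lambda^2/\eta)$ rounds. If $E$ is the number of rules exposed when it stops, it uses*
$$\tilde O\big((E+S)\,d^{3a+3}\lambda^{a+3}/\eta\big)$$
*operations, where arithmetic on the $O(d\lambda)$-bit masses counts as one operation.*

*Proof.* Every round that does not return expands a new statement, so BLD terminates. The returned tree $T$ is settled and minimizes $w_X$. Hence $w(T)=w_X(T)\le w^*$, which proves part 1.

For part 2, let $W$ be the number of wasted expansions. We first note that $\theta S\le P$ after each selection has been processed. If all keys are expanded, this is the test in step 4. Otherwise $S$ and $P$ both increase by one.

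The selected witnesses have distinct leading keys, because each leading key is unexpanded at selection and is then expanded. By Lemma 2(b) there are at most $K$ selected witnesses. Every other selection wastes at least one expansion. Therefore

$$\theta S\le P\le K+W. \tag{5}$$

Now fix a certificate $X^*$ of size $\kappa$. By Lemma 2(a), each selected witness has a key in $X^*$, and this key is unexpanded at selection. If the witness passes the test in step 4, the key is then expanded. So at most $\kappa$ witnesses pass the test. Moreover, when any witness is selected, at most $\kappa-1$ earlier witnesses have passed it.

Let $n$ be the number of witnesses that fail the test, and suppose $n>0$. When the last of them is tested, the selection counter is at least $n$, the expansion counter is at most $(n-1)+d(\kappa-1)+W$, and $j\le d$. Since the test fails,

$$n\le\theta(n+d\kappa+W).$$

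This also holds if $n=0$. As $S\le n+d\kappa+W$, we obtain

$$(1-\theta)S\le(1-\theta)(n+d\kappa+W)\le d\kappa+W. \tag{6}$$

By Lemma 5, $W\le\eta S$. Since $\eta\le\frac{\varepsilon}{1+\varepsilon}\min\{\theta,1-\theta\}$, inequalities (5) and (6) give part 2.

For part 3, a round that is not clearing increases $S'$ by at least $L\ge\max\{1,\eta S'/(3D^2\lambda)\}$. Since $S'\le mN\le2^\lambda$, a phase has $O(D^2\lambda^2/\eta)$ such rounds. Lemma 5 bounds the other rounds, and there are at most $d$ phases. This gives the number of rounds.

We use Lemma 4 a constant number of times per round, and once more for each increase of $D$. There are at most $S$ successful requests. Finally, $m\le\lambda$, and $m\le S$ because the final set $X$ contains $\mathit{goal}$. The operation count follows. ∎

Taking $\theta=3/4$ and $\varepsilon=1/8$ gives $S\le\min\{\frac32K,\frac92d\kappa\}$.

### 5.1 Example

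The following shortest path problem separates BLD from HA\*LD. Nodes are statements and edges are additive rules with one antecedent. The only rule without antecedents derives the source $s$ at weight zero.

The concrete graph has nodes $s,x,y,y'$ and $\mathit{goal}$, and two complete binary trees $B$ and $B'$ of depth $n$, directed away from their roots. The remaining edges are

$$s\to\text{root of }B,\qquad \text{each leaf of }B\to x,\qquad x\to y,$$
$$y'\to\text{root of }B',\qquad \text{each leaf of }B'\to\mathit{goal},\qquad s\to\mathit{goal}.$$

The edge $s\to\mathit{goal}$ has weight $2n+6$ and all other edges have weight one. Since $y$ has no outgoing edge, $w^*=2n+6$. There is one abstract level, so $m=2$. It merges $y$ with $y'$, and merges the nodes of $B$ that have equal depth. Its rules are the images of the concrete rules.

Every concrete node of $B$ has priority $2n+5<w^*$. HA\*LD expands all statements of priority below $w^*$ (Felzenszwalb & McAllester, 2007, Theorem 5), so it makes at least $2^{n+1}-1$ expansions. So do Dijkstra's algorithm and A\* with the abstract distances as its heuristic, even if those distances are supplied for free.

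Now let $X$ contain $s,x,y$ and $\mathit{goal}$, their abstractions, and the $n+1$ merged layers of $B$. A relaxed path that enters $B$ can leave it only through $x$, and then ends at $y$. The only relaxed path to the goal is the direct edge, which is settled. Hence $\kappa\le n+9$.

Lemma 1 gives $d\le2n+7$. Also $\lambda=O(n)$, and each node has at most two outgoing edges. For fixed $\theta$ and $\varepsilon$, Theorem 6 shows that BLD makes $O(n^2)$ expansions and runs in time polynomial in $n$.

## 6. Lower Bounds

Here we consider deterministic algorithms that know the statements and the abstraction map, read rules as in Section 2.1, and must report $w^*$. They may expand statements at any level and in any order, and their running time is unrestricted. We first show that the trade-off in Theorem 6 is essentially exact.

**Theorem 7.** *Fix $d_0\ge5$, $0<\theta<1$ and $\gamma>0$. For every such algorithm that is correct on shortest path hierarchies with three levels, there is one with $d\le d_0$ on which it makes at least*

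$$(1-\gamma)\min\left\{\frac K\theta,\ \frac{(d_0-4)\kappa}{1-\theta}\right\}$$

*expansions.*

*Proof.* Let $c=d_0-4$. For a large $n$, let $x=\lceil\theta n\rceil$ and $y=\lceil(1-\theta)n/c\rceil$. The concrete graph has a source $s$, a goal, and columns $0,\ldots,c$. Column 0 has $x$ nodes and each other column has $y$ nodes.

There is an edge of weight one from $s$ to the goal at every level, and all other edges have weight zero. The source has an edge to each node of column 0. A column node is either *live* or has no outgoing edges. A live node has an edge to every node of the next column, or to the goal if it is in column $c$. Thus $w^*=0$ if every column has a live node, and $w^*=1$ otherwise.

Level 1 merges each of the columns $1,\ldots,c$ into a single node. Level 2 also merges column 0. Each level has the images of the edges below it. In addition, every merged column has an edge to the next column, or to the goal, whether or not it contains a live node. Paths at level 2 have at most $c+3$ nodes, so $d\le d_0$ by Lemma 1.

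An expansion reveals the status of at most one column node, and we say that it *probes* that node. The adversary declares a newly probed node live exactly when it is the last unprobed node of its column but not the last unprobed node overall. As long as some node is unprobed, both values of $w^*$ remain possible. So the algorithm makes at least $x+cy\ge n$ expansions. In the resulting hierarchy exactly one column has no live node, and $w^*=1$.

Suppose this is column 0. The statements of finite priority are the $c+3$ statements at level 2, the $x$ nodes of column 0 at level 1, and the source and goal at levels 0 and 1. Hence $K\le x+c+7$, and $K/\theta\le n+O(1)$.

Suppose instead it is column $i\ge1$. Take all of level 2, the source and goal at levels 0 and 1, and column $i$ at levels 0 and 1. In the relaxed problem every edge out of a column leads to the next column or, from column $c$, to the goal. No edge leaves column $i$. The set is therefore a certificate. Hence $\kappa\le y+c+8$, and $c\kappa/(1-\theta)\le n+O(1)$.

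In both cases the minimum in the statement is at most $n+O(1)$, with a constant depending only on $d_0$ and $\theta$. Taking $n$ large completes the proof. ∎

Next we show that, in the absence of ties, $\kappa$ limits every algorithm on each individual input. The argument follows the optimality analysis of A\* by Dechter and Pearl (1985).

Call a hierarchy *tie-free* if it has a lightest derivation $T^*$ with at most $d$ nodes and the following property: whenever a closed set $X$ contains the labels of $T^*$, no open tree has $w_X=w^*$.

For example, an additive hierarchy is tie-free if its concrete rule weights are linearly independent over the rationals, and each abstract rule weight is zero or equal to a concrete one. To see this, take an open tree with finite $w_X$, and its first node in post-order whose label is not in $T^*$. The antecedents of that node are in $X$, so it uses a concrete rule that $T^*$ does not use. By linear independence, the weight of the tree differs from $w^*$.

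**Theorem 8.** *Suppose an algorithm as above is correct on all hierarchies, and makes $U$ expansions on a given tie-free hierarchy. Then $\kappa\le m(U+d)$. Hence, for fixed $\theta$ and $\varepsilon$, BLD makes $O(dm(U+d))$ expansions on that hierarchy. If the hierarchy is additive, it suffices that the algorithm be correct on additive hierarchies.*

*Proof.* Let $X$ be the smallest closed set containing the statements expanded by the algorithm and the labels of $T^*$. Then $|X|\le m(U+d)$.

The functions $g^X$, taken at all levels, form a hierarchy. Indeed, if $t$ is exposed then so is $\mathit{abs}(t)$, and $g^X_{\mathit{abs}(t)}\le g^X_t$ is the original inequality. If $t$ is not exposed, the two functions are equal. The new hierarchy is additive if the original one is.

The two hierarchies agree on every production exposed by the algorithm, so it reports $w^*$ on both. Thus no tree has $w_X<w^*$. By tie-freeness, no open tree has $w_X=w^*$. So $X$ is a certificate, and Theorem 6 gives the bound for BLD. ∎

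## 7. Other Hierarchical Methods

Hierarchical A\* (Holte, Perez, Zimmer, & MacDonald, 1996) and Switchback (Larsen, Burns, Ruml, & Holte, 2010) compute abstract distances on demand. They reduce the cost of the heuristic, but their concrete search is still A\* with that heuristic. They therefore make exponentially many expansions in the example of Section 5.1.

Lazy shortest path search does let exact information correct a relaxed solution. Haghtalab, Mackenzie, Procaccia, Salzman and Srinivasa (2018) showed that it evaluates a minimum number of edges when given an omniscient edge selector, and analyzed it in a probabilistic model. Mandalika, Choudhury, Salzman and Srinivasa (2019) studied the balance between edge evaluations and search effort. Theorem 6 bounds both kinds of cost, for hierarchies and for rules with several antecedents.

Batches of queries under uncertainty were studied by Erlebach, Hoffmann and de Lima (2021). Haeupler, Hershkowitz and Saranurak (2023) compute large families of paths of bounded integer length in nearly linear time, up to a polynomial in the length bound. They round weights by value to obtain approximately lightest paths, whereas Lemma 5 has to respect an exact and unknown threshold.

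BLD does not dominate HA\*LD in running time. The polynomial factor in Theorem 6 is large, and $d$ itself can be large. BLD also reads every exposed rule, while HA\*LD postpones a rule until its conclusion has an abstract context. For additive rules the two algorithms can be run side by side, which costs at most a constant factor more than the faster of them. We have not evaluated BLD experimentally.

## 8. Conclusion

We have shown that hierarchical search can keep the expansion guarantee of HA\*LD while also staying within a factor $O(d)$ of the smallest certificate. This holds for all non-decreasing and superior weight functions of bounded arity, in the access model of Section 2.1. For deterministic algorithms in that model, the trade-off between the two guarantees is essentially optimal. It remains open how far the polynomial overhead in the running time can be reduced.
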